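# Correcting Half of the Label Bias Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Training labels are often biased against particular groups. In the model of Jiang and Nachum, the bias shifts the log-odds of a positive label by a group-dependent amount $s$, and it is corrected by re-weighting the examples. Re-weighting also distorts the feature distribution, which matters when the hypothesis class is misspecified. We determine how much accuracy on the unbiased labels any learner must then lose. With $m$ biased labels per example, the distribution-free minimax excess error converges to exactly $\frac12\mathbb E\tanh^m(|s|/4)$. The best high-probability guarantee for a single classifier from the class is twice this. With one label, that guarantee is attained by the original weights with the bias coefficients *halved*. The full correction is strictly worse in the worst case, and for small bias it loses a factor of two. When the coefficients are unknown and the odds are distorted by a factor of at most $e^4$, one least-squares fit gives minimax weights, even for overlapping groups.

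## 1 Introduction

Many classifiers are trained on past human decisions, and those decisions can systematically disfavor some groups. Accuracy on the observed labels is then the wrong target. One would like to be accurate on the labels that an unbiased decision-maker would have assigned.

Jiang and Nachum (2019) made this goal precise. In their model, the observed label function is the one closest to the truth in KL-divergence among those with a given amount of bias. It follows that the true and observed log-odds differ by a function $s$ of group membership. They show that weighting an example by $1/(1+e^{-ys})$, for $y=\pm1$, amounts to training on the true labels under a different feature distribution. They prove that the change of distribution is harmless when one trains over all Lipschitz functions, at a rate that degrades with the dimension. Their fairness benchmarks, however, use logistic regression. For such a restricted class, changing the feature distribution changes which classifier is best.

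In this paper, we ask what this costs, and whether other weights or any other algorithm can avoid the cost. An example suggests the answer. Suppose that the odds of a positive label are understated by a factor of 4 in some region, and that a third of the labels observed there are positive.

- If everyone in the region has observed probability $1/3$, then the true positive rate is $2/3$.
- If a third are certain positives and the rest are certain negatives, then the bias has no effect and the true rate is $1/3$.

With one label per person and no further structure, the two cases look alike. The natural point of indifference is therefore an observed rate of $1/3$, which corresponds to multiplying the odds by 2. The full correction multiplies them by 4 and moves the threshold to $1/5$.

We show that this example describes the general situation. Halving the coefficients gives excess error at most $\mathbb E\tanh(|s|/4)$, up to sampling error, for every VC class and every distribution. No learner that outputs a member of the class has a better general guarantee. A randomized classifier gains exactly a further factor of two. With $m$ independent labels per example, the hyperbolic tangent is raised to the power $m$. We also give procedures that do not know the coefficients.

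Earlier recovery guarantees for biased labels require a well-specified model, a noise condition, or stability of the best classifier (Section 6). Ours need none of these, and they come with matching lower bounds.

## 2 Background

### 2.1 Biased and Unbiased Labels

Features $x$ are drawn from a distribution $\mathcal P$ on $\mathcal X$, and labels lie in $\{\pm1\}$. There are $K$ protected groups $\mathcal G_k$, which may overlap. The membership pattern of $x$ is its *cell* $a(x)$. Cells form a finite set $\mathcal A$ and have a known distribution $\pi$ with full support. Let $V$ be the span of the demographic parity constraints
$$c_k(x)=\mathbb 1[x\in\mathcal G_k]/\mathcal P(\mathcal G_k)-1 .$$
Its elements are mean-zero functions of the cell.

Write $t(x)=2y_{\rm true}(x)-1$ and $\mu(x)=2y_{\rm bias}(x)-1$ for the means of the unbiased and observed labels. Shifting the log-odds by $s$ acts on means through
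$$T_s(\mu)=\frac{\mu+\kappa}{1+\kappa\mu},\qquad \kappa=\tanh(s/2).$$

**Assumption 1.** (i) $\mathbb E[c\,t]=0$ for all $c\in V$. (ii) $t(x)=T_{s(x)}(\mu(x))$ for some $s=\sum_k\lambda_kc_k\in V$.

This is the closed form of Jiang and Nachum (2019, Corollary 1). Conversely, any such pair satisfies their KL assumption. Indeed, every $\hat y$ with the same constraint values as $y_{\rm bias}$ has
$$\mathbb E D_{\rm KL}(\hat y\|y_{\rm true})=\mathbb E D_{\rm KL}(\hat y\|y_{\rm bias})+\mathbb E D_{\rm KL}(y_{\rm bias}\|y_{\rm true}).$$

The learner receives $n$ independent examples. Each consists of $x\sim\mathcal P$ and $m$ conditionally independent labels with mean $\mu(x)$. The usual setting is $m=1$. We write $\mathbb E_n$ for the sample average.

### 2.2 Notions of Error

A function $f:\mathcal X\to[-1,1]$ represents the classifier that predicts $+1$ with probability $(1+f(x))/2$. Its error on the unbiased labels is $(1-\mathbb E[ft])/2$. Let $\mathcal H$ be a class of $\{\pm1\}$-valued functions of VC dimension $d\ge1$, satisfying the usual measurability conditions. The *excess error* of $f$ is
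$$\mathcal E(f)=\tfrac12\sup_{h\in\mathcal H}\mathbb E[(h-f)\,t].$$
We assume no relation between $\mathcal H$ and $t$. Our results are stated in terms of
$$\rho=\tanh(s/4),\qquad \Delta_m=\mathbb E|\rho|^m .$$
Note that $\kappa=2\rho/(1+\rho^2)$.

## 3 Modeling What Biased Labels Reveal

The expectation of any statistic of $m$ labels is a polynomial of degree at most $m$ in $\mu(x)$. We therefore need to approximate $T_s$ by polynomials. Throughout this section $s$ is a fixed number. Let $C_j$ be the Chebyshev polynomials, so that $C_j(\operatorname{Re}z)=\operatorname{Re}z^j$ for $|z|=1$. Define
$$b(z)=\frac{z+\rho}{1+\rho z},\qquad q_{m,s}=\sum_{j=0}^{m-1}(-\rho)^j\,(C_{j+1}+\rho\,C_j),$$
with $q_{0,s}=0$. The next statement is a form of Chebyshev's classical approximation of a simple pole (see Achieser, 1956).

**Proposition 1.** If $|z|=1$ and $\mu=\operatorname{Re}z$, then $T_s(\mu)=\operatorname{Re}b(z)$ and
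$$T_s(\mu)-q_{m,s}(\mu)=(-\rho)^m\operatorname{Re}\big[z^mb(z)\big].\tag{1}$$
In particular, $|T_s-q_{m,s}|\le|\rho|^m$ on $[-1,1]$.

*Proof.* We have
$$\operatorname{Re}b(z)=\frac{(1+\rho^2)\mu+2\rho}{1+\rho^2+2\rho\mu}=T_s(\mu).$$
Summing a geometric series gives
$$b(z)\big(1-(-\rho z)^m\big)=\sum_{j<m}(-\rho)^j(z^{j+1}+\rho z^j).$$
Take real parts, and use $|b(z)|=1$ for the last claim. ∎

Since $q_{1,s}(\mu)=\mu+\rho$, we obtain the following.

**Corollary 1.** $T_s(\mu)-\mu$ lies between $0$ and $2\rho$.

The approximation error reflects a real ambiguity in the data.

**Proposition 2.** For each $m\ge1$ there are probability measures $\nu_+,\nu_-$ on $[-1,1]$, each with at most $m+2$ atoms, whose first $m$ moments agree and which satisfy
$$\int T_s\,d\nu_\pm=\pm|\rho|^m .$$

The proof is in Appendix A. It matters that the two values are exactly opposite. An equal mixture of the two populations then has true mean zero whatever $s$ is. This lets us build hard instances whose ground truth is fair for every system of groups.

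## 4 Learning from Partially Corrected Labels

We first treat known coefficients (Section 4.1), then unknown coefficients (Section 4.2), and finally the square loss (Section 4.3).

### 4.1 Learning $h$ Given $\lambda_1,\dots,\lambda_K$

We assign each example a score whose conditional mean is $q_{m,s}(\mu)$. If $i$ of its first $j$ labels are positive, put
$$U_j=(-1)^{j-i}\binom{2j}{2i}\Big/\binom ji .$$
Let $Z_{m,s}$ be the average, over all orderings of the $m$ labels, of
$$\sum_{j=0}^{m-1}(-\rho)^j\,(U_{j+1}+\rho\,U_j).$$

**Lemma 1.** We have $\mathbb E[Z_{m,s}\mid x]=q_{m,s(x)}(\mu(x))$ and $|Z_{m,s}|\le 6\sum_{j<m}(2\|\rho\|_\infty)^j$. If all $m$ labels equal $y$, then $Z_{m,s}$ has sign $y$.

The bound does not grow with $m$ when the odds are distorted by a factor smaller than 9.

> **Algorithm 1: Training from scores.**
>
> **Inputs:** examples $x_i$ with scores $Z_i$, a class $\mathcal H$, and a penalty $r:\mathcal A\to[0,1]$.
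>
> If $r\equiv0$, return a minimizer $\hat f\in\mathcal H$ of $\sum_i|Z_i|\,\mathbb 1[h(x_i)\ne\operatorname{sign}Z_i]$.
>
> Otherwise, return a maximizer $\hat f\in\operatorname{conv}\mathcal H$ of $\mathbb E_n[fZ-rf^2/2]$.

By Lemma 1, the version with $r\equiv0$ only ever trains on a label that the example actually received. For $m=1$ the score is $y+\rho$, so the weight is
$$1+y\rho=\frac{2}{1+e^{-ys/2}} .$$
Up to a constant factor, **these are the weights of Jiang and Nachum with every $\lambda_k$ replaced by $\lambda_k/2$.** For $m=2$, a unanimous example gets weight $1-\rho^2$. A split example gets weight $4|\rho|$ and is resolved against the direction of the bias.

**Lemma 2.** Let $Z$ be any fixed function of an example with $|Z|\le B$, where $B\ge1$. Put $\xi=t-\mathbb E[Z\mid x]$ and $\varepsilon_n=C_0B\sqrt{(d+\log(1/\delta))/n}$, for a universal constant $C_0$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies
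$$\mathbb E[(g-\hat f)(t-\xi-r\hat f)]\le\varepsilon_n\quad\text{for all }g\in\operatorname{conv}\mathcal H.\tag{2}$$
On this event:

- (a) if $r\equiv0$, then $\mathcal E(\hat f)\le\mathbb E|\xi|+\varepsilon_n$;
- (b) if $r\ge|\xi|$ pointwise, then $\mathcal E(\hat f)\le\frac12\mathbb E r+\varepsilon_n$;
- (c) if $r$ is a positive constant, then $\mathcal E(\hat f)\le\frac r2+(\|\xi\|_2-r)_++\varepsilon_n$.

Both lemmas are proved in Appendix B.

**Theorem 1 (Known bias).** Suppose that Assumption 1 holds, and run Algorithm 1 with the scores $Z_{m,s}$. Each of the following holds with probability at least $1-\delta$:
$$\mathcal E(\hat f)\le\Delta_m+\varepsilon_n\quad\text{for }r\equiv0,\qquad\quad \mathcal E(\hat f)\le\tfrac12\Delta_m+\varepsilon_n\quad\text{for }r=|\rho|^m .$$

*Proof.* Lemma 1 and Proposition 1 give $|\xi|\le|\rho|^m$ pointwise. Apply parts (a) and (b) of Lemma 2. ∎

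The full correction puts the sign of the conditional mean score in the right place at every $x$. The half correction instead keeps that mean uniformly close to $t(x)$. A restricted class must trade errors at some points against errors at others, so it needs the magnitudes as well as the signs.

### 4.2 Determining the Weights Without $\lambda_1,\dots,\lambda_K$

Suppose now that we only know $\|s\|_\infty\le\Lambda$, and let $R=\tanh(\Lambda/4)$. Write $V_L=\{v\in V:\|v\|_\infty\le L\}$. With one label per example, the coefficients cannot be estimated in a distribution-free way, but good weights can still be found.

> **Algorithm 2: One label, unknown coefficients.**
>
> **Inputs:** two independent samples of size $n$, a class $\mathcal H$, a penalty $r$, and an $L^2(\pi)$-orthonormal basis $(\psi_k)$ of $V$.
>
> On the first sample, compute $\hat v=-\sum_k\mathbb E_n[\psi_ky]\,\psi_k$.
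>
> Let $\hat o$ be the point of $V_1$ closest to $\hat v$ in $L^2(\pi)$.
>
> Run Algorithm 1 on the second sample with the scores $y+\hat o(x)$.

The weights $1+y\hat o(x)$ are non-negative. Suppose that the groups partition the data, with observed positive rates $p_k$ and overall rate $p$. Then $\hat v$ simply estimates $2(p-p_k)$ on group $k$.

**Theorem 2 (Unknown bias).** Suppose that Assumption 1 holds, $m=1$, and $\|s\|_\infty\le\Lambda$ with $0<\Lambda\le4$. Let $\varepsilon_n'=\varepsilon_n+\sqrt{K/(\delta n)}$, with $B=2$. For Algorithm 2, each of the following holds with probability at least $1-2\delta$:
$$\mathcal E(\hat f)\le\min\{R,\|s\|_2/4\}+\varepsilon_n'\quad\text{for }r\equiv0,\qquad\quad\mathcal E(\hat f)\le R/2+\varepsilon_n'\quad\text{for }r\equiv R .$$

The first version does not use $\Lambda$. Two complementary groups of equal size with $s=\pm\Lambda$ have $\Delta_1=R$. Theorem 4 below therefore shows that the constants $R$ and $R/2$ are optimal over systems of groups with bias at most $\Lambda$.

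With repeated labels, the exact geometric rate survives for every $\Lambda$.

**Theorem 3 (Unknown bias, repeated labels).** Fix $\mathcal A,\pi,V,d,\Lambda,\delta$ and $m\ge2$. There is an estimate $\hat s$, computed from an independent sample of size $n$, with the following property. Algorithm 1 with the scores $Z_{m,\hat s}$ and $r\equiv0$ satisfies
$$\mathcal E(\hat f)\le3e^{\Lambda}R^m+O(n^{-1/4})$$
with probability at least $1-\delta$, uniformly over instances of Assumption 1 with $\|s\|_\infty\le\Lambda$.

The proofs are in Appendices C and D.

### 4.3 Extension to the Square Loss

Let $L(f)=\frac14\mathbb E(f-t)^2$ be the mean square error of the predicted probabilities. With $r\equiv1$, Algorithm 1 is least-squares regression on the scores.

**Proposition 3.** With the scores $Z_{m,s}$ and $r\equiv1$, with probability at least $1-\delta$,
$$L(\hat f)\le\inf_{g\in\operatorname{conv}\mathcal H}L(g)+\tfrac14\Delta_{2m}+\varepsilon_n .$$
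There is a finite class for which no learner guarantees a constant smaller than $\frac14\Delta_{2m}$, for any $n$.

The proof is at the end of Appendix E.

## 5 Theoretical Analysis

We now show that Theorem 1 cannot be improved, even by a learner that knows the bias and may output any classifier.

**Theorem 4 (Lower bound).** Fix $\mathcal A,\pi,V$, $s\in V$, $m,n\ge1$ and $0<\eta<1$. There is a set $\mathcal X\subset\{0,1\}^D$, with $D=O(\log(2|\mathcal A|mn/\eta))$, and a function $u:\mathcal X\to\{\pm1\}$ of a single coordinate, such that the following hold.

- (a) For every class $\mathcal H\supseteq\{u,-u\}$ and every learner, some instance of Assumption 1 gives $\mathbb E\,\mathcal E(\hat f)\ge\frac12\Delta_m-\eta$.
- (b) If $\mathcal H=\{u,-u\}$ and the learner outputs an element of $\mathcal H$, then some instance gives $\mathcal E(\hat f)=\Delta_m$ with probability at least $\frac12-\eta$.

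In these instances, $u$ and $-u$ satisfy demographic parity, and $y_{\rm true}$ and $y_{\rm bias}$ are 1-Lipschitz.

The proof is in Appendix E. Part (a) covers linear classifiers, and the instances meet the smoothness assumption of Jiang and Nachum in dimension logarithmic in $n$. They also embed in one fixed domain, which gives the following.

**Corollary 2.** Let $\mathcal X=\mathcal A\times\{\pm1\}\times\mathbb N$, let $u$ be the second coordinate, and let $\mathcal H$ be any VC class containing $\pm u$. For each fixed $s\in V$ and $m\ge1$,
$$\lim_{n\to\infty}\ \inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\,\mathcal E(\hat f)=\tfrac12\,\mathbb E\tanh^m(|s|/4).$$

These bounds concern guarantees that are uniform over distributions. On any one distribution, a consistent nonparametric method eventually recovers $t$. In contrast, the loss from the full correction can persist on one fixed distribution.

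**Theorem 5 (The full correction).** Let $m=1$, $s\not\equiv0$ and $\kappa'=\sqrt{1-\kappa^2}$. Let $\hat f$ minimize the empirical error over $\mathcal H$ with weights $1/(1+e^{-ys})$. Then $\mathcal E(\hat f)\le\mathbb E|\kappa|+\varepsilon_n$ with probability at least $1-\delta$. Moreover, for each $\eta>0$ there is a fixed instance of Assumption 1, with a two-element class, on which
$$\mathcal E(\hat f)\ge\mathbb E\,\frac{|\kappa|}{1+|\kappa|\kappa'}-\eta$$
with probability tending to one.

The proof is in Appendix F. Since $\Delta_1=\mathbb E[|\kappa|/(1+\kappa')]$, the full correction is strictly suboptimal for every nonzero bias. As $\|s\|_\infty\to0$, its worst-case excess error is $(2+o(1))\Delta_1$.

For comparison, unweighted training has excess error at most $2\Delta_1+\varepsilon_n$, by Corollary 1 and Lemma 2(a). To first order, then, the worst case of the full correction is no better than that of ignoring the bias.

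## 6 Related Work

The closest work falls into four lines.

**Recovering from biased data:** Jiang and Nachum (2019) supply the model and the form of the weights. Group-dependent re-weighting is older (Kamiran and Calders, 2012). Blum and Stangl (2020) recover the Bayes classifier from biased data under a stylized noise model. Sharma and Deshpande (2023) observe that several bias models act on the regression function by linear fractional maps. They prove recovery for arbitrary classes when the best classifier is fair and stays optimal under small maps of this kind. We drop such stability conditions and compute the resulting loss. Under class-conditional noise the map is affine, and an exact correction exists (Natarajan et al., 2013).

**Odds ratios:** It is well known that an odds ratio changes under aggregation (see Freedman, 2008), and that this undermines intercept corrections in misspecified models (Fithian and Hastie, 2014). For an odds ratio $e^s$, the quantities $\kappa$ and $\rho$ are Yule's coefficients of association and colligation (Yule, 1912). Corollary 1 is the classical bound on a risk difference by the latter.

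**Polynomial approximation and repeated outcomes:** Pairing a best polynomial approximation with moment-matching priors is a standard method (Lepski et al., 1999; Wu and Yang, 2016). The measures in Proposition 2 are instances of those of Clark (1972). Hiding parameters at points that are never sampled twice follows Robins and Ritov (1997).

The nearest use of these ideas is in panel data. Chernozhukov et al. (2013) show that identified sets for average effects shrink exponentially with the number of observations per unit. For the logit model, Davezies et al. (2021) give sharp bounds through moment problems, and a simple estimator through Chebyshev approximation. See also Pakel and Weidner (2023) and Beyhum et al. (2026). Those works bound or estimate average effects. We obtain exact minimax constants for learning over a class, including when the shift is tied to the data only by fairness of the truth.

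**Randomized decisions:** Randomization reduces minimax regret in partially identified treatment choice (Manski, 2007). Blanc (2026) shows that it gains a factor of two under several kinds of adversarial noise, where mixtures of members of the class do not suffice. In our setting a mixture suffices, and a quadratic penalty finds it.

## 7 Numerical Illustration

Table 1 evaluates our formulas for two complementary groups of equal size. The odds are understated by a factor $\Gamma$ in one group and overstated by $\Gamma$ in the other. No experiments are involved.

**Table 1: Worst-case excess error as $n\to\infty$.** The first row gives the two bounds of Theorem 5. The other rows are exact up to rounding.

| Method | $\Gamma=1.5$ | $\Gamma=2$ | $\Gamma=4$ |
|---|---|---|---|
| Full correction | .167 to .200 | .253 to .334 | .405 to .600 |
| Half correction | .101 | .172 | .333 |
| Half correction, randomized | .051 | .086 | .167 |
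| Two labels, $r\equiv0$ | .010 | .029 | .111 |
| Three labels, $r\equiv0$ | .001 | .005 | .037 |

At these levels of bias, a second label improves the guarantee more than any algorithm could with one label.

## 8 Conclusion

We found the exact distribution-free cost of label bias in the model of Jiang and Nachum, for any number of labels per example. With one label, halving the coefficients is minimax optimal among learners that output a member of the class.

Our results concern demographic parity, and they measure error on the unbiased labels. Theorem 5 evaluates the full correction at the true coefficients, which may differ from those found by iterative tuning. For unknown coefficients, we have not determined the exact constant when $\Lambda>4$ or $m\ge2$.

## References

- N. I. Achieser. *Theory of Approximation*. Ungar, 1956.
- J. Beyhum, G. Dhaene, C. Pakel, M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.
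- G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
- A. Blum, K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? *FORC*, 2020.
- V. Chernozhukov, I. Fernández-Val, J. Hahn, W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 2013.
- D. N. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 1972.
- L. Davezies, X. D'Haultfœuille, L. Laage. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879, 2021.
- W. Fithian, T. Hastie. Local case-control sampling: Efficient subsampling in imbalanced data sets. *Ann. Statist.*, 2014.
- D. A. Freedman. Randomization does not justify logistic regression. *Statist. Sci.*, 2008.
- H. Jiang, O. Nachum. Identifying and correcting label bias in machine learning. arXiv:1901.04966, 2019.
- F. Kamiran, T. Calders. Data preprocessing techniques for classification without discrimination. *Knowl. Inf. Syst.*, 2012.
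- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- C. F. Manski. Minimax-regret treatment choice with missing outcome data. *J. Econometrics*, 2007.
- N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.
- C. Pakel, M. Weidner. Bounds on average effects in discrete choice panel data models. arXiv:2309.09299, 2023.
- J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.
- M. Sharma, A. Deshpande. How far can fairness constraints help recover from biased data? arXiv:2312.10396, 2023.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
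- G. U. Yule. On the methods of measuring association between two attributes. *J. Roy. Statist. Soc.*, 1912.

# Appendix

## A Proof of Proposition 2

Let $\omega$ be the Poisson measure on the unit circle for the point $-\rho$. Thus $\int F\,d\omega=F(-\rho)$ for every $F$ analytic on the closed disc. Put $\Theta(z)=z^mb(z)$, which has modulus one on the circle. For $-1<\gamma<1$, define the positive measure
$$d\omega_\gamma=\frac{1-\gamma^2}{|1-\gamma\Theta|^2}\,d\omega=\Big(1+\sum_{l\ge1}\gamma^l\big(\Theta^l+\overline\Theta^{\,l}\big)\Big)d\omega .$$

Let $0\le j\le m$ and $l\ge1$. On the circle, the conjugate of $z^j\overline\Theta^{\,l}$ is $z^{lm-j}b^l$. This function and $z^j\Theta^l$ are both analytic, and both vanish at $-\rho$ because $b$ does. Hence
$$\int z^j\,d\omega_\gamma=(-\rho)^j .$$
The case $j=0$ shows that $\omega_\gamma$ is a probability measure.

Next, $b$ and $b\Theta^l$ vanish at $-\rho$. The conjugate of $b\overline\Theta^{\,l}$ is $z^{lm}b^{l-1}$. Its value at $-\rho$ is $(-\rho)^m$ if $l=1$, and zero otherwise. Hence
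$$\int b\,d\omega_\gamma=\gamma(-\rho)^m .$$

Now push $\omega_\gamma$ forward by $z\mapsto\operatorname{Re}z$ and use $T_s(\operatorname{Re}z)=\operatorname{Re}b(z)$. We find that the point
$$\big(-\rho,\ (-\rho)^2,\ \dots,\ (-\rho)^m,\ \gamma(-\rho)^m\big)$$
lies in the convex hull of the curve $\{(C_1,\dots,C_m,T_s)(\mu):\mu\in[-1,1]\}\subset\mathbb R^{m+1}$. This hull is compact, so it also contains the points with $\gamma=\pm1$.

By Carathéodory's theorem, each of these two points is represented by a measure with at most $m+2$ atoms. The two measures agree on $C_0,\dots,C_m$, and hence on all polynomials of degree at most $m$. Name them according to the sign of the last coordinate. ∎

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\mu=\cos\theta$, so that a label is positive with probability $p=\cos^2(\theta/2)$. Expanding the real part of $(e^{\mathrm i\theta/2})^{2j}$ gives
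$$C_j(\mu)=\sum_{i=0}^j(-1)^{j-i}\binom{2j}{2i}p^i(1-p)^{j-i}=\mathbb E[U_j\mid x].$$
This proves the formula for the mean.

To bound $|U_j|$, we may assume $i\le j/2$ by symmetry. Vandermonde's identity gives
$$\binom{2j}{2i}\le2\sum_{l=0}^i\binom j{i-l}\binom j{i+l}\le2^{j+1}\binom ji .$$
Thus $|U_j|\le2^{j+1}$, and the bound on $Z_{m,s}$ follows.

Finally, if $\mu=y\in\{\pm1\}$, then all labels equal $y$. So the score of a unanimous example is $q_{m,s}(y)$. This is within $|\rho|^m<1$ of $T_s(y)=y$. ∎

*Proof of Lemma 2.* In both branches, $\hat f$ maximizes the concave function $\mathbb E_n[fZ-rf^2/2]$ over $\operatorname{conv}\mathcal H$. A maximizer exists because the restrictions of this class to the sample form a polytope. First-order optimality gives
$$\mathbb E_n[(g-\hat f)(Z-r\hat f)]\le0\quad\text{for all }g\in\operatorname{conv}\mathcal H .$$

Each of the four terms in the product is, up to sign, a convex combination of functions $hZ$ or $rhh'$ with $h,h'\in\mathcal H$. The products $hh'$ form a class of VC dimension $O(d)$. We use the standard chaining bound for VC classes (van der Vaart and Wellner, 1996) together with the bounded differences inequality. With probability at least $1-\delta$, the sample and population means of all these functions differ by $O\big(B\sqrt{(d+\log(1/\delta))/n}\big)$. Since $\mathbb E[Z\mid x]=t-\xi$, this proves (2).

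By (2),
$$2\mathcal E(\hat f)\le\sup_{h\in\mathcal H}\mathbb E[(h-\hat f)(\xi+r\hat f)]+\varepsilon_n .$$
Part (a) follows from $|h-\hat f|\le2$. For the other parts, put $v=h\hat f\in[-1,1]$. Then
$$(h-\hat f)(\xi+r\hat f)=(1-v)(h\xi+rv)\le(1-v)(|\xi|+rv).$$
If $|\xi|\le r$, the right side is at most $r(1-v^2)\le r$, which proves (b).

For (c), the right side is at most
$$\frac{(|\xi|+r)^2}{4r}\le\frac{\xi^2+r^2}{2r}.$$
This has mean at most $r$ when $\|\xi\|_2\le r$. Otherwise, apply the same bound to $\xi_0=r\xi/\|\xi\|_2$. The remainder contributes at most $2\mathbb E|\xi-\xi_0|\le2(\|\xi\|_2-r)$. ∎

## C Proof of Theorem 2

Put $\beta=t-\mu$, and let $\Pi$ be the orthogonal projection of $L^2(\mathcal P)$ onto $V$. Assumption 1(i) says that $\Pi t=0$, so $\Pi\beta=-\Pi\mu$. Therefore $\hat v$ is an unbiased estimate of $\Pi\beta$, and
$$\mathbb E\|\hat v-\Pi\beta\|_2^2\le K/n .$$

Let $o^*$ be the point of $V_1$ closest to $\beta$. Since $V_1\subset V$, it is also the point of $V_1$ closest to $\Pi\beta$. Projection onto a convex set is 1-Lipschitz. So by Markov's inequality, with probability at least $1-\delta$,
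$$\|\beta-\hat o\|_2\le\min_{o\in V_1}\|\beta-o\|_2+\sqrt{K/(\delta n)}.\tag{3}$$

We test two choices of $o$. Both lie in $V_1$ because $\Lambda\le4$. By symmetry it suffices to consider points where $s\ge0$. At such points, Corollary 1 gives $0\le\beta\le2\tanh(s/4)$.

*The choice $o=s/4$.* Here $0\le\beta\le s/2$, so $|\beta-o|\le|s|/4$.

*The choice $o=Rs/\Lambda$.* Here
$$-R\le\beta-o\le\phi(s):=2\tanh(s/4)-Rs/\Lambda .$$
On $[0,\Lambda]$ we have
$$\phi'\ge\frac1{2\cosh^2(\Lambda/4)}-\frac R\Lambda=\frac{\Lambda-\sinh(\Lambda/2)}{2\Lambda\cosh^2(\Lambda/4)}\ge0 .$$
The last inequality holds because $\sinh(x)/x$ is increasing and $\sinh2<4$. Thus $\phi(s)\le\phi(\Lambda)=R$, and so $|\beta-o|\le R$.

The minimum in (3) is therefore at most $\min\{R,\|s\|_2/4\}$. Conditionally on the first sample, apply Lemma 2(a) and (c) with $\xi=\beta-\hat o$ and $B=2$. ∎

## D Proof of Theorem 3

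**A score that is more accurate near deterministic labels.** For $s'\in V_\Lambda$, put $\rho'=\tanh(s'/4)$ and
$$G_{s'}=\frac{Z_{m,s'}-\rho'^2Z_{m-2,s'}}{1-\rho'^2}.$$
Here $Z_{m-2,s'}$ uses the first $m-2$ labels, and $Z_{0,s'}=0$. For $|z|=1$ and $\mu=\operatorname{Re}z$, we have $|z^m-z^{m-2}|=2\sqrt{1-\mu^2}$. So (1) gives
$$\big|T_{s'}(\mu)-\mathbb E[G_{s'}\mid x]\big|\le\alpha\sqrt{1-\mu^2},\qquad\alpha:=\frac{2R^m}{1-R^2}\le2e^{\Lambda/2}R^m.\tag{4}$$

**The estimate.** Let $\Phi(s')\in V$ represent the linear functional $c\mapsto\mathbb E_n[G_{s'}c]$ in $L^2(\pi)$. The map that sends $s'$ to the projection of $s'-\Phi(s')$ onto $V_\Lambda$ is continuous. By Brouwer's theorem it has a fixed point, which we take as $\hat s$. The defining property of a projection gives $\mathbb E_n[G_{\hat s}(\hat s-s')]\le0$ for all $s'\in V_\Lambda$, and in particular for $s'=s$.

The functions $G_{s'}(s'-s'')$, for $s',s''\in V_\Lambda$, are uniformly bounded. They depend only on the cell and the labels, which range over a finite set. Their sample and population means therefore differ by at most some $\zeta=O(n^{-1/2})$ with probability at least $1-\delta/2$, uniformly over instances. On this event, treating $\hat s$ as fixed,
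$$\mathbb E[G_{\hat s}(\hat s-s)]\le\zeta.\tag{5}$$

**Monotonicity.** For $|v|\le\Lambda$,
$$\partial_vT_v(\mu)=\frac{1-T_v(\mu)^2}2=\frac{(1-\mu^2)(1-\tanh^2(v/2))}{2(1+\mu\tanh(v/2))^2}\in\Big[\frac{e^{-\Lambda}(1-\mu^2)}2,\ \frac12\Big].$$
Hence $T_{\hat s}(\mu)-t=J\,(\hat s-s)$, where $J=J(x)$ lies in the same interval.

Put $A^2=\mathbb E[J(\hat s-s)^2]$. Assumption 1(i) gives $\mathbb E[t(\hat s-s)]=0$. Combining this with (4), (5) and the Cauchy–Schwarz inequality,
$$A^2=\mathbb E[T_{\hat s}(\mu)(\hat s-s)]\le\alpha\,\mathbb E\big[\sqrt{1-\mu^2}\,|\hat s-s|\big]+\zeta\le\alpha\sqrt{2e^\Lambda}\,A+\zeta .$$
So $A\le\alpha\sqrt{2e^\Lambda}+\sqrt\zeta$. Since $J\le1/2$,
$$\|T_{\hat s}(\mu)-t\|_2\le A/\sqrt2\le2e^\Lambda R^m+\sqrt\zeta .$$

By Proposition 1, the scores $Z_{m,\hat s}$ then have $\mathbb E|\xi|\le(1+2e^\Lambda)R^m+\sqrt\zeta$. Apply Lemma 2(a) on the second sample, with confidence parameter $\delta/2$. ∎

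## E Proofs of Theorem 4 and Proposition 3

**The instances.** Let $M=m+2$, $N=\lceil n^2/\eta\rceil$, and
$$\mathcal X=\mathcal A\times\{\pm1\}\times[N]\times\mathbb Z_M .$$
The first coordinate is the cell and the second is $u$. Call a triple $(a,u,i)$ a *block*. Write the measures of Proposition 2 for $s(a)$ as
$$\nu^a_\pm=\sum_{j\in\mathbb Z_M}w^{a,\pm}_j\,\delta_{\mu^{a,\pm}_j},$$
allowing zero weights.

Draw a uniform sign $W$, and an independent uniform shift $\tau\in\mathbb Z_M$ for each block. Give the point $(a,u,i,j+\tau)$ mass $\pi(a)w_j^{a,Wu}/(2N)$ and observed mean $\mu_j^{a,Wu}$. Set $t=T_s(\mu)$.

For every outcome of these draws, a block has mass $\pi(a)/(2N)$, and the mean of $t$ on it is $Wu|\rho(a)|^m$. Hence $t$ has mean zero on each cell, and Assumption 1 holds exactly. Also $u$ is independent of the cell, so $\pm u$ satisfy demographic parity. Finally,
$$\mathbb E[Wu\,t]=\Delta_m.\tag{6}$$

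Encode $\mathcal X$ injectively in $\{0,1\}^D$, with one bit reserved for $u$. Distinct points are at distance at least one, so every $[0,1]$-valued function on $\mathcal X$ is 1-Lipschitz.

**Indistinguishability.** Draw the sample and a test point $x_0$. Their blocks are independent of $W$ and of the shifts. Let $\Omega$ be the event that the $n+1$ indices $i$ are distinct. Then
$$\Pr(\Omega^c)\le\frac{n(n+1)}{2N}\le\eta .$$

Condition on $W$ and on a sequence of blocks in $\Omega$. The $n+1$ points use different shifts, so they are independent. For each point, the last coordinate $j+\tau$ is uniform and independent of $j$. Its value of $\mu$ has law $\nu^a_{Wu}$. The probability of any vector of $m$ labels is the integral of a polynomial of degree $m$ against this law, and so it does not depend on $W$.

It follows that, on $\Omega$, the sample and $x_0$ are jointly independent of $W$. Moreover, the conditional mean of $t(x_0)$ given the sample, $x_0$ and $W$ is $Wu(x_0)|\rho(x_0)|^m$. Averaging over $W$ gives $\mathbb E[\hat f(x_0)t(x_0)\mathbb 1_\Omega]=0$ for any learner, randomized or not. Thus
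$$\mathbb E[\hat f(x_0)t(x_0)]\le\eta.\tag{7}$$

*Proof of Theorem 4.* For (a), compare $\hat f$ with $Wu\in\mathcal H$. By (6) and (7), the expected excess error, averaged over the instances, is at least $(\Delta_m-\eta)/2$. Some instance does at least this badly.

For (b), the output is independent of $W$ on $\Omega$. It therefore equals $-Wu$ with probability at least $(1-\eta)/2$, on average over the instances and hence for one of them. By (6), that output has excess error $\Delta_m$. ∎

*Proof of Proposition 3.* For $g\in\operatorname{conv}\mathcal H$, inequality (2) with $r\equiv1$ gives
$$\begin{aligned}4\big(L(\hat f)-L(g)\big)&=2\mathbb E[(g-\hat f)(t-\hat f)]-\mathbb E(g-\hat f)^2\\&\le2\varepsilon_n+\mathbb E\big[2(g-\hat f)\xi-(g-\hat f)^2\big]\\&\le2\varepsilon_n+\mathbb E\xi^2 .\end{aligned}$$
Proposition 1 gives $\mathbb E\xi^2\le\Delta_{2m}$, which proves the upper bound.

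For the lower bound, use the instances above, embedded in the domain of Corollary 2. Let $\mathcal H$ consist of all $\{\pm1\}$-valued functions of $(a,u)$. Then $g=Wu|\rho|^m$ lies in $\operatorname{conv}\mathcal H$, and $\mathbb Eg^2=\mathbb E[gt]=\Delta_{2m}$. Hence
$$4\big(L(\hat f)-L(g)\big)=\mathbb E\hat f^2-2\mathbb E[\hat ft]+\Delta_{2m}.$$
By (7), this is at least $\Delta_{2m}-2\eta$ on average, and $\eta$ is arbitrary. ∎

## F Proof of Theorem 5

The weight $1/(1+e^{-ys})$ equals $(1+y\kappa)/2$. So the procedure is Algorithm 1 with $Z=y+\kappa$ and $r\equiv0$. The difference $t-\mu$ lies between $0$ and $2\rho$, and therefore between $0$ and $2\kappa$. Thus $|\xi|\le|\kappa|$, and Lemma 2(a) gives the upper bound.

For the lower bound, take $\mathcal H=\{h,-h\}$. Consider a cell with $s>0$, and put
$$t_0=\frac1{\kappa+\kappa'}\le1,\qquad p^*=\frac{\kappa t_0}{1+t_0^2}.$$
Direct substitution shows that $T_s(\kappa'-\kappa)=t_0$. For $0<p<p^*$, let the cell consist of the following three points. The masses are non-negative because $p^*(1+t_0)\le1$.

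| Conditional mass | $h$ | $\mu$ | $t$ |
|---|---|---|---|
| $p$ | $+1$ | $\kappa'-\kappa$ | $t_0$ |
| $(1-p-pt_0)/2$ | $-1$ | $+1$ | $+1$ |
| $(1-p+pt_0)/2$ | $-1$ | $-1$ | $-1$ |

Conditionally on this cell,
$$\mathbb Et=0,\qquad\mathbb E[hZ]=p\,(t_0+t_0^{-1})-\kappa<0,\qquad\mathbb E[ht]=2pt_0 .$$

In a cell with $s<0$, use the construction for $|s|$ and negate $h$, $\mu$ and $t$. This leaves the three displayed quantities unchanged. In a cell with $s=0$, take $\mu=t=0$.

Since $t$ has mean zero on every cell, Assumption 1 holds. Since $\mathbb E[hZ]<0$, the procedure returns $-h$ with probability tending to one. Its excess error is then $\mathbb E[ht]$. As $p\uparrow p^*$, the conditional value in each cell with $s\neq0$ tends to
$$2p^*t_0=\frac{2|\kappa|}{1+(|\kappa|+\kappa')^2}=\frac{|\kappa|}{1+|\kappa|\kappa'}.$$
Choosing $p$ close enough to $p^*$ in every cell completes the proof. ∎
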